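\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{\sc Theorem}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\G{\mathcal G}
\def\D{\mathcal D}
\def\I{\mathcal I}
\def\Id{\mathrm{Id}}
\def\tr{\operatorname{tr}}
\def\eps{\varepsilon}
\def\wt{\widetilde}
\def\wh{\widehat}
\newcommand{\head}[1]{\medskip\noindent{\em #1}.}

\begin{document}

\title{Minimax optimal rearing experiments for estimating the hatching time of feeding larvae}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Larvae found on a body are aged by comparison with reference cohorts, which are usually reared at constant temperatures. We determine how accurate this can be when the laboratory may choose any temperature profiles, sequentially and at random. The setting is the differential equation model of Pigoli et al., restricted to the feeding phase, with independent Gaussian errors and a known temperature record at the scene. Suppose that the growth rate is Lipschitz in temperature and has three bounded derivatives in length. With $N$ reference larvae in $K\ge10$ cohorts and $n_{obs}$ larvae from the scene, the minimax error of the hatching time, over all experiments and estimators, has exact order
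$$n_{obs}^{-1/2}+N^{-3/10}+(NK)^{-3/13}+(NK^2)^{-7/36}.$$
A two-stage randomised experiment attains it. For every $K$, constant-temperature experiments miss the laboratory part of this rate by a power of $N$. We give the rates for a range of H\"older classes, and also the exact rate when cohorts are unlimited but the number of temperature changes per cohort is capped.
\end{abstract}

\section{Introduction}

The age of the oldest fly larvae on a body gives a minimum post-mortem interval \citep{amendt2007}. It is inferred from reference experiments, in which cohorts are kept in incubators and larvae are removed and measured as they grow \citep{donovan2006}. Such an experiment is laborious, so it is done once and then serves many cases. The incubators are usually held at a few constant temperatures, whereas the temperature at a scene varies.

\citet{pigoli2017} connected the two situations by a nonparametric model in which the growth rate depends on the current temperature and the current length. The same principle is known in reliability as cumulative exposure \citep{nelson1980}. They bounded the error of an estimator of the hatching time as the numbers of experimental temperatures and of measurements both increase. Their model also raises an earlier question. If growth under a varying temperature obeys the same law as growth under a constant one, the laboratory need not keep its temperatures constant. Which reference experiment is then best, and what accuracy can a given number of larvae and cohorts buy?

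We answer this question up to constant factors, for feeding larvae, independent Gaussian errors and a known scene temperature. Let the growth rate have H\"older smoothness $\alpha$ in temperature and $\beta$ in length, where $1\le\alpha\le\beta$ and $\beta\ge3$. Put $a=1/\alpha$ and $b=1/\beta$. With $N$ larvae in $K\ge10\lceil\alpha\rceil$ cohorts, the laboratory's contribution to the minimax error has order
\begin{equation}\label{eq:rate}
\rho(N,K)=N^{-r_1}+(NK)^{-r_2}+(NK^2)^{-r_3},
\end{equation}
where
$$
r_1=\frac1{2+a+b},\qquad
r_2=\min\Big\{\frac1{2+2a+b},\ \frac{1+b/2}{2+2a+3b}\Big\},\qquad
r_3=\frac{1+b/2}{2+3a+3b}.
$$
In two borderline cases, $2a+b=2$ and $\alpha=\beta=3$, our upper bound has an additional logarithmic factor. The lower bound covers all experiments, including those that adjust the temperatures after every measurement. In particular, a fixed number of cohorts gives a polynomial rate, and constant temperatures are not rate optimal for any number of cohorts.

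Earlier work on the design of such experiments is mostly parametric. \citet{regnier2022} used simulations to compare more temperatures with more insects per temperature, and \citet{bernaerts2000} designed dynamic temperature experiments for microbial growth. \citet{boulle2026} studied when one input identifies the coefficients of an analytic system. Nonparametric rates for differential equations are known for one monotone trajectory \citep{paul2016} and for autonomous systems under two prescribed observation schemes \citep{schotz2024,schotzsiebel2024}. Those results concern the vector field and involve no choice of input. We know of no earlier minimax rate over input designs in the present model.

Our experiment combines the weighing designs of \citet{hotelling1944} with the multilevel Monte Carlo method of \citet{heinrich1999}. It becomes linear after a pilot stage, through an integrated form of the equation in the spirit of \citet{dattner2015}. The lower bound rests on an inequality for the information that $K$ cohorts can carry. Its proof borrows the Gaussian mixture argument of \citet{abbasi2011} and the information-theoretic treatment of data-dependent choices of \citet{russo2016}.

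\section{Model and methods}

\subsection{Estimation of the growth process}\label{s:growth}

\head{Differential equation model} Scale temperatures to $[0,1]$ and measure length from its value at hatching. If $L_\theta$ is the mean growth curve at constant temperature $\theta$, the growth rate at length $x$ is $g(\theta,x)=L_\theta'\circ L_\theta^{-1}(x)$. In the model of \citet{pigoli2017}, the mean length under a measurable temperature profile $T$ solves
\begin{equation}\label{eq:dem}
L'(t)=g\{T(t),L(t)\},\qquad L(0)=0.
\end{equation}
We assume that $g$ lies in the H\"older class $\G$ of Appendix \ref{s:ass}, whose members take values in $[1/B,B]$. The positive lower bound confines us to the feeding phase.

\head{Rearing experiments} A cohort is a group of larvae that hatch together and follow one profile. An experiment has $N$ steps. At step $i$ the experimenter chooses one of $K$ cohorts, an age $t_i$, and whatever part of that cohort's profile on $[0,t_i]$ has not yet been fixed. The choice may depend on all earlier data and on auxiliary randomisation, but not on the future scene. One larva is then measured, giving $Y_i=L(t_i)+\xi_i$. We say that the experiment has $S$ switches if every profile is a step function with at most $S$ jumps. Thus $S=0$ means constant temperatures, and $S=\infty$ stands for no restriction.

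We now describe the proposed experiment. Write $d_1=\lceil\alpha\rceil$, $d_2=\lceil\beta\rceil$ and $K'=\lfloor K/(10d_1)\rfloor$.

\head{Pilot estimate} For a pilot with $N$ larvae and $K$ cohorts, put
\begin{equation}\label{eq:gamma}
\gamma=\Big(\frac{\log N}{N}\Big)^{1/(2+a+3b)}+\Big(\frac{\log N}{NK^2}\Big)^{1/(2+3a+3b)},
\end{equation}
$P=\lceil\gamma^{-a}\rceil$, $Q=\lceil\gamma^{-b}\rceil$ and $G=\lceil P/K\rceil$. Divide the temperatures $1/P,2/P,\ldots,1$ into $\lceil P/G\rceil$ groups of size $G$, completing the last by repetition. One cohort cycles $\lceil2B\rceil Q$ times through each group, spending a segment of time $1/(QG)$ at each temperature. The same number $m$ of larvae, as large as possible, is measured at the end of every segment.

Let $z=2\sigma(m^{-1}\log N)^{1/2}$, where $\sigma^2$ is the error variance. Fix a sequence that is dense in $\G$ for locally uniform convergence. The estimate $\wt g$ is its first member whose predicted lengths are all within $2z$ of the sample means, or $1$ if there is none. In the full experiment the pilot receives $\lfloor N/2\rfloor$ larvae and $K'$ cohorts. The second stage estimates the relative error $\phi=g/\wt g-1$ through its two components
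$$
\psi(\theta,x)=\phi(\theta,x)-\phi(0,x),\qquad \Phi(x)=\int_0^x\phi(0,y)\,dy .
$$

\head{Measuring an integral with three larvae} Second-stage temperatures are specified as step functions $\vartheta$ of predicted length. That is, $\wt L$ is the inverse of $x\mapsto\int_0^xdy/\wt g\{\vartheta(y),y\}$, and the incubator follows $T=\vartheta\circ\wt L$. Put $A(t)=\partial_x\wt g\{T(t),\wt L(t)\}$. Given $[x_0,x_1]\subset[0,1]$, let $t_0,t_1$ be the ages at which $\wt L$ equals $x_0,x_1$, and draw $\tau$ uniformly on $[t_0,t_1]$. Measure one larva at each of these three ages. With $Z$ denoting measured minus predicted length, set
\begin{equation}\label{eq:U}
U=Z(t_1)-Z(t_0)-(t_1-t_0)A(\tau)Z(\tau).
\end{equation}
To first order, $U$ is unbiased for $\int_{x_0}^{x_1}\phi\{\vartheta(x),x\}\,dx$, whatever the cohort experienced before $t_0$. Every copy of $U$ uses new larvae and a new $\tau$.

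\head{Weighing several cells together} Cut the length range $[0,1]$ into $q$ equal \emph{slots}. A \emph{cell} is a temperature together with a slot. Suppose that a temperature $\theta_j$ is given for each slot $j$, and that we want the averages $y_j$ of $\psi(\theta_j,\cdot)$ over the slots. Let $M$ be a power of two dividing $q$, and group the slots into blocks of $M$ consecutive slots.

Each row $s$ of an $M\times M$ Hadamard matrix, repeated from block to block, is given a pair of cohorts. In slot $j$, the first is kept at $\theta_j$ if $s_j=1$ and at $0$ otherwise. The second does the opposite. For a given block, let $V_s$ be the mean of $m$ copies of $U$ for the first cohort minus the same mean for the second. For $j$ in the block, put
\begin{equation}\label{eq:weigh}
\wh y_j=\frac qM\sum_s s_jV_s .
\end{equation}
This takes $M$ pairs of cohorts and $6qm$ larvae. When cohorts are scarce, we take $M=1$ and cut each slot into $G$ equal \emph{parts}. A cell is then measured on one part only, with $qG$ in place of $q$ in \eqref{eq:weigh}, and the other parts remain free for other cells.

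\head{Choosing the cells} Fix a target accuracy $\eps\le1$. Put $\delta_l=2^{-l}\eps^{2/(2+b)}$, and let $\bar l$ be the last index with $\delta_{\bar l}\ge\eps$. Let $P_l$ and $Q_l$ be the least powers of two not below $\delta_l^{-a}$ and $\delta_l^{-b}$. At level $l$, divide the unit square into $P_l\times Q_l$ equal \emph{patches}. The $P_l$ patches with the same length range form a \emph{column}.

Let $\mathcal P$ be the polynomials of degree below $d_1$ in $\theta$ and below $d_2$ in $x$. In each patch take $d_2$ equal slots, and take as temperatures the left ends of $d_1$ equal subdivisions of its temperature range. For a function $h$, let $\Pi_lh$ be, on each patch, the member of $\mathcal P$ with the same averages as $h$ on these $d_1d_2$ cells.

By the cells of a patch $R$ of level $l$ we shall mean those used by $\Pi_{l+1}$ inside $R$. They involve at most $2d_1$ temperatures, and level $l$ has $q_l=d_2Q_{l+1}$ slots in all. The grids are nested. Hence there is a linear map $D_R$ that takes the averages of $h$ on the cells of $R$ to $(\Pi_{l+1}h-\Pi_lh)1_R$ if $l\ge1$, and to $(\Pi_1h)1_R$ if $l=0$.

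For $0\le l\le\bar l$, take weights $w_l\propto2^{-c_w\min(l,\bar l-l)}$ that sum to one, where $6c_w=\min(a+b,\,|2-2a-b|,\,4-3a)$. Let $\nu_l$ be the least power of two such that
\begin{equation}\label{eq:nu}
\nu_l\ge\frac{4P_l\delta_l^2}{Q_l\eps^2w_l}.
\end{equation}
In each column of level $l$, draw $\nu_l$ patches independently and uniformly. Only the cells of the drawn patches are measured.

\head{Sharing out the cohorts} We use $2d_1$ banks of $K'$ pairs of cohorts. The $j$th bank deals with the $j$th temperature of every drawn patch, and all banks follow the same timetable. Within a bank, level $l$ is allotted $\kappa_l$ pairs, where $\kappa_l$ is the largest number $2^i$, $i\in\mathbb Z$, not exceeding $K'w_l$. There are three cases.
\begin{enumerate}
\item[(a)] If $\kappa_l\ge\nu_l$, put $G_l=1$ and $M_l=\min(\kappa_l/\nu_l,Q_l)$. For each $i$, the $i$th draws of all columns supply one cell per slot. These cells are weighed with $M_l$ pairs.
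\item[(b)] If $1\le\kappa_l<\nu_l$, put $M_l=1$ and $G_l=\nu_l/\kappa_l$. Each pair serves $G_l$ draws per column: one on the first part of every slot, one on the second, and so on.
\item[(c)] If $\kappa_l<1$, define $M_l$ and $G_l$ as in (b). Such levels share pairs. Laid end to end in decreasing order, their $\kappa_l$ fill dyadic subintervals of successive unit intervals. Each unit interval is identified with $[0,1)$ and given one pair, so that level $l$ receives an interval $E_l\subset[0,1)$ of length $\kappa_l$. Independently in each column of level $0$, transform $[0,1)$ by flipping each binary digit with probability $1/2$. This keeps the intervals disjoint and makes each uniform among the dyadic intervals of its length. Level $l$ uses its pair at those $x$ for which the fractional part of $q_{\bar l}x$ lies in the transformed $E_l$. These $x$ form exactly $\nu_l$ parts of every slot (see Appendix \ref{s:proofs}), and the $i$th draw uses the $i$th of them.
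\end{enumerate}
Level $l$ uses $m_l=\lceil Q_l^2G_l^2/(M_l\delta_l^2)\rceil$ copies of each $U$. In all cases, a drawn patch $R$ is measured on the same part $u\in\{1,\ldots,G_l\}$ of each of its cells. Write $h_{R,u}$ for the vector of averages of a function $h$ over these parts. The draw yields an estimate $\wh y$ of $\psi_{R,u}$.

\head{Assembling the estimate} Level $0$ is run once more, independently and on separate banks, with the draws replaced by a fixed list that contains every patch. This is possible because $\nu_0\ge P_0$. On each patch of level $0$, let $\wh\pi\in\mathcal P$ be the least squares fit to one vector of measurements from this additional run. The main run then gives
\begin{equation}\label{eq:psihat}
\wh\psi=\wh\pi+\sum_{l=0}^{\bar l}\frac{P_l}{\nu_l}\sum_{\text{draws of level }l}D_R(\wh y-\wh\pi_{R,u}).
\end{equation}
One last cohort is kept at temperature $0$. We average $\lceil\eps^{-2}\rceil$ copies of $U$ on each interval $[0,j/q_{\bar l}]$ and obtain $\wh\Phi$ by piecewise polynomial interpolation of degree $d_2$. The whole experiment uses at most $K'+8d_1K'+1\le K$ cohorts.

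\subsection{Estimation of the hatching time}

Let $T^*(t)$ be the scene temperature $t$ units of time before collection. The collected larvae have lengths $Y_i^*=\ell+\xi_i^*$, $i\le n_{obs}$, with unknown mean $\ell\in[0,1]$. By \eqref{eq:dem}, the time since hatching $H=H(g,T^*,\ell)\le B$ is the time at which the solution of
\begin{equation}\label{eq:back}
X'(t)=-g\{T^*(t),X(t)\},\qquad X(0)=\ell,
\end{equation}
reaches zero.

Define $\wt X$ and $\wt H$ in the same way from $\wt g$, and let $t(x)$ be the inverse of $\wt X$. Put
$$
\chi(x)=\exp\Big[-\int_{t(x)}^{\wt H}\partial_x\wt g\{T^*(v),\wt X(v)\}\,dv\Big],\qquad
\Lambda(h)=\int_0^\ell\chi(x)\,h\{T^*(t(x)),x\}\,dx,
$$
and $\Gamma(t)=\int_0^t\wt g\{T^*(v),0\}\,dv$. Integration by parts suggests estimating $\Lambda(\phi)$ by
$$
\wh\Lambda=\Lambda(\wh\psi)+\chi(\ell)\wh\Phi(\ell)-\int_0^\ell\chi'(x)\wh\Phi(x)\,dx .
$$
The estimator $\wh H$ is the point of $[0,B]$ at which $\Gamma$ is closest to $\Gamma(\wt H)-\wh\Lambda$. In computing it, $\ell$ is replaced throughout by $\wh\ell$, the mean of the $Y_i^*$ truncated to $[0,1]$.

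We compare this procedure with the best possible one. The minimax risk is
$$
\mathcal R(N,K,S)=\inf_{\text{experiment},\,\wh H}\ \sup_{g\in\G,\,T^*,\,\ell}\ \{\E(\wh H-H)^2\}^{1/2},
$$
where the estimator may use $T^*$ and all the data.

\section{An illustration}

\citet{pigoli2017} assume four derivatives of the growth curves in time and Lipschitz dependence on temperature. The closest case here is $\alpha=1$, $\beta=3$, for which $(r_1,r_2,r_3)=(3/10,3/13,7/36)$. Theorem \ref{th5} gives the following orders for the laboratory's contribution to the error.
\begin{center}
\begin{tabular}{lll}
\hline
Number of cohorts & Best experiment & Constant temperatures: at least\\
\hline
$10\le K\le N^{17/74}$ & $(NK^2)^{-7/36}$ & $K^{-1}$\\
$N^{17/74}\le K\le N^{3/10}$ & $(NK)^{-3/13}$ & $K^{-1}+N^{-3/11}$\\
$K\ge N^{3/10}$ & $N^{-3/10}$ & $N^{-3/11}$\\
\hline
\end{tabular}
\end{center}
With unlimited cohorts and $S\ge1$ switches, the order is $N^{-3/10}+(NS)^{-3/11}$. Thus $S$ switches per cohort are worth, up to constants, as much as $S$ times more larvae, until $S$ reaches $N^{1/10}$.

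For comparison, the bound in Theorem 4 of \citet{pigoli2017}, stated under their own hypotheses, is at best of order $n^{-1/6}+K^{-1/3}$ with $n$ sampling times per temperature. Since $N\ge nK$, this is at best $N^{-1/9}$.

\section{Asymptotic properties}

We first analyse the procedure and then show that no experiment has a better rate. Assumptions (H1)--(H3) of Appendix \ref{s:ass} hold throughout, and the proofs are in Appendix \ref{s:proofs}. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\alpha,\beta,B,\sigma$.

\head{Step 1: Estimating the growth rate in the pilot}

\begin{theorem}\label{th1}
For a pilot with $N\ge C$ larvae and $K\ge1$ cohorts, with probability at least $1-1/N$,
\begin{equation}\label{eq:pilot}
|g-\wt g|\le C\gamma\quad\text{and}\quad|\partial_x(g-\wt g)|\le C\gamma^{1-b}\quad\text{on }[0,1]^2 .
\end{equation}
\end{theorem}

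\head{Step 2: Reducing to a linear problem}

\begin{theorem}\label{th2}
Let $g,\wt g\in\G$ be fixed functions that satisfy \eqref{eq:pilot} for some $\gamma\le1$, and put $\eta=\gamma^{2-b}$.
\begin{enumerate}
\item[(i)] $\E U=\int_{x_0}^{x_1}\phi\{\vartheta(x),x\}\,dx+O\{\eta(x_1-x_0)\}$ and $\operatorname{Var}U\le C$.
\item[(ii)] Given the cells and parts, the estimates \eqref{eq:weigh} have biases $O(\eta M)$ and a covariance matrix bounded by $Cq^2G^2(Mm)^{-1}\Id$.
\item[(iii)] For all $T^*$ and $\ell$, $\Gamma(H)=\Gamma(\wt H)-\Lambda(\phi)+O(\eta)$.
\end{enumerate}
\end{theorem}

\head{Step 3: Estimating the hatching time}

\begin{theorem}\label{th3}
In the setting of Theorem \ref{th2}, let $K\ge10d_1$ and $\eta\le\eps^{1+b}\le1$. Then $\E(\wh H-H)^2\le C(\eps^2+n_{obs}^{-1})$ for all $T^*$ and $\ell$. If $2a+b\ne2$, the number of larvae in the second stage is at most
\begin{equation}\label{eq:cost}
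C\big(\eps^{-1/r_1}+K^{-1}\eps^{-1/r_2}+K^{-2}\eps^{-1/r_3}\big).
\end{equation}
If $2a+b=2$, it is at most $(\bar l+1)^6$ times this amount.
\end{theorem}

\head{Step 4: Bounding the information in any experiment} Fix a smooth function $W$ with compact support in $(0,1)$, odd about $1/2$, such that $|W|\le1$ and $W(1/2+y)=y$ for $|y|\le1/4$. For $\delta\le1$, put $P=\lceil\delta^{-a}\rceil$, $Q=\lceil\delta^{-b}\rceil$ and
\begin{equation}\label{eq:family}
g_\omega(\theta,x)=1+c_0\delta\sum_{p=0}^{P-1}\sum_{j=0}^{Q-1}\omega_{pj}W(P\theta-p)W(Qx-j).
\end{equation}
The summands have disjoint supports and $\delta\max(P^\alpha,Q^\beta)\le C$. We can therefore fix $c_0\le1/2$ so that $g_\omega\in\G$ for all $\omega\in\{-1,1\}^{PQ}$. Let $\omega$ be uniformly distributed. Let $\D$ denote the laboratory data together with the auxiliary randomisation, and let $\I=I(\omega;\D)$ be the mutual information in nats.

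\begin{theorem}\label{th4}
For every experiment with $N$ larvae, $K$ cohorts and $S\le\infty$ switches, and every $J\in\{1,2,4,\ldots\}$,
$$
\I\le C\Big\{KJ+\frac{N\delta^2}{J\max(J,Q)}\Big\}
\qquad\text{and}\qquad
\I\le C\,\frac{N\delta^2\min(S+1,Q)}{Q^2}.
$$
\end{theorem}

The first bound charges a constant for each of $J$ checkpoints per cohort. Any further information must come from the small changes in length between checkpoints.

\head{Step 5: Identifying the optimal rates}

\begin{theorem}\label{th5}
Let $N\ge3$ and $n_{obs}\ge1$. Suppose that $2a+b\ne2$ and $(\alpha,\beta)\ne(3,3)$.
\begin{enumerate}
\item[(i)] For all $K\ge10\lceil\alpha\rceil$,
$$\mathcal R(N,K,\infty)\asymp n_{obs}^{-1/2}+\rho(N,K).$$
\item[(ii)] For all $S\ge1$,
$$\mathcal R(N,\infty,S)\asymp n_{obs}^{-1/2}+N^{-r_1}+(NS)^{-1/(2+a+2b)}.$$
\item[(iii)] For all $K\ge1$,
$$\mathcal R(N,K,0)\ge c\big\{K^{-\alpha}+N^{-1/(2+a+2b)}\big\},$$
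and the right-hand side is at least $cN^{c}\rho(N,K)$.
\end{enumerate}
In the two excluded cases, all the lower bounds still hold, and the upper bounds hold with the terms in $N$ multiplied by $(\log N)^3$.
\end{theorem}

\section{Conclusions}

For feeding larvae, we have found the order of the smallest worst-case error in the hatching time that any reference experiment can deliver. Varying the temperature helps in two ways. A few cohorts can explore the whole temperature range, and one larva can report on many cells at once. Two stages are enough, since continuous feedback cannot improve the rate. By Chebyshev's inequality, the upper bounds also give conservative confidence intervals that include the uncertainty of the reference data.

The results have limits. They concern orders of magnitude with known smoothness, and we have not studied performance at practical sample sizes. They do not cover the peak of the growth curve, post-feeding larvae, random cohort effects or errors in the scene temperature. They also take \eqref{eq:dem} to be exact under frequent temperature changes, although thermal history is known to affect growth in some insects \citep{kingsolver2015}. Theorem \ref{th5}(ii) quantifies what is lost when the model is trusted for only a limited number of changes.

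\appendix

\section{Assumptions}\label{s:ass}

The norm of $C^\alpha$ is the maximum of the suprema of the derivatives of orders $0,\ldots,\lceil\alpha\rceil-1$ and the H\"older constant, of exponent $\alpha-\lceil\alpha\rceil+1$, of the last of them.
\begin{itemize}
\item[(H1)] The constants $1\le\alpha\le\beta$, $\beta\ge3$, $B\ge2$ and $\sigma>0$ are known.
\item[(H2)] Model \eqref{eq:dem} holds in the laboratory and at the scene with the same $g\in\G$. Here $\G$ consists of the functions $g:[0,1]\times\R\to[1/B,B]$ such that $\|g(\cdot,x)\|_{C^\alpha}\le B$ for all $x$ and $\|g(\theta,\cdot)\|_{C^\beta}\le B$ for all $\theta$. The scene profile $T^*:[0,\infty)\to[0,1]$ is measurable and is observed exactly.
\item[(H3)] The errors $\xi_i$ and $\xi_i^*$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the auxiliary randomisation.
\end{itemize}

\section{Proofs}\label{s:proofs}

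Write $f=g-\wt g$.

\subsection*{Proof of Theorem \ref{th1}}

There are at most $CPQ=o(N)$ segments, so $m\ge cN/(PQ)$. By a union bound, with probability at least $1-1/N$ every sample mean is within $z$ of its expectation. On this event the search for $\wt g$ succeeds, and the lengths under $g$ and $\wt g$ differ by at most $3z$ at the ends of all segments.

Consider a segment at temperature $\theta$ during which the length passes from $x_0$ to $x_1$ under $g$, and from $\wt x_0$ to $\wt x_1$ under $\wt g$. Then
$$
\int_{x_0}^{x_1}\frac{dx}{g(\theta,x)}=\frac1{QG}=\int_{\wt x_0}^{\wt x_1}\frac{dx}{\wt g(\theta,x)} .
$$
Hence $|\int_{x_0}^{x_1}(1/g-1/\wt g)\,dx|\le6Bz$ and $x_1-x_0\ge1/(BQG)$. At some $x\in[x_0,x_1]$ we therefore have
$$
|f(\theta,x)|\le CzQG\le C\{PQ^3(1+P^2/K^2)N^{-1}\log N\}^{1/2}\le C\gamma .
$$

Fix a grid temperature $\theta$ and take one such point from every second cycle. Consecutive points are between $1/(BQ)$ and $3B/Q$ apart, the first is at most $B/Q$, and the last is at least $1$. So every $x\in[0,1]$ has $d_2$ of them within distance $C/Q$. At these points, the Taylor polynomial of $f(\theta,\cdot)$ at $x$ of degree $d_2-1$ is $O(\gamma+Q^{-\beta})=O(\gamma)$. Lagrange's formula gives $f(\theta,x)=O(\gamma)$. The same argument in the first variable, with nodes $p/P$, extends this to $[0,1]^2$.

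The Taylor polynomial in length at any point of the square is now $O(\gamma)$ on an interval of length $1/Q$ containing that point. By Markov's inequality for polynomials, its derivative there is $O(Q\gamma)=O(\gamma^{1-b})$. \hfill$\square$

\subsection*{Proof of Theorem \ref{th2}}

(i) Let $e=L-\wt L$. We have $\wt L\le1$ for a time at most $B$, and during this time
$$e'=f(T,\wt L)+g(T,L)-g(T,\wt L).$$
Gronwall's inequality gives $e=O(\gamma)$. Since $|\partial_x^2g|\le B$,
$$g(T,L)-g(T,\wt L)=\{A+\partial_xf(T,\wt L)\}e+O(e^2).$$
Thus, almost everywhere,
\begin{equation}\label{eq:lin}
e'=Ae+f(T,\wt L)+O(\eta).
\end{equation}
Now $\E U=e(t_1)-e(t_0)-\int_{t_0}^{t_1}Ae\,dt$. Integrating \eqref{eq:lin} and substituting $x=\wt L(t)$ gives the stated mean. The variance is bounded because $e$, $A$ and $t_1-t_0$ are bounded.

(ii) Let $G=1$. By (i), $\E V_s=q^{-1}\sum_js_jy_j+O(\eta M/q)$, the sum being over the block. The $V_s$ of all rows and blocks are independent, with variances at most $C/m$. Both claims follow because the columns of a Hadamard matrix are orthogonal with squared norm $M$. For $M=1$ and general $G$, replace $q$ by $qG$.

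(iii) Let $e=X-\wt X$ on $[0,\wt H]$. The argument for \eqref{eq:lin} gives $e=O(\gamma)$ and
$$e'=-\partial_x\wt g(T^*,\wt X)e-f(T^*,\wt X)+O(\eta).$$
By variation of constants, $X(\wt H)=e(\wt H)=-\Lambda(\phi)+O(\eta)$. On the other hand, $X(\wt H)=\int_{\wt H}^Hg(T^*,X)\,dt$. So $|H-\wt H|=O(\gamma)$, and between these two times $X=O(\gamma)$ and $g(T^*,X)=\wt g(T^*,0)+O(\gamma)$. Hence $X(\wt H)=\Gamma(H)-\Gamma(\wt H)+O(\gamma^2)$. \hfill$\square$

\subsection*{Proof of Theorem \ref{th3}}

\head{The timetable} By \eqref{eq:nu} and $b\le a\le1$,
$$\nu_lQ_l\ge4\delta_l^{2-a}\eps^{-2}\ge4\eps^{-b}\ge Q_{\bar l+1}.$$
So $\nu_lq_l/q_{\bar l}$ is a power of two that is at least $1$. In case (c), level $l$ receives $q_{\bar l}/q_l$ intervals in each of its slots. Each has length $\kappa_l/q_{\bar l}$ and starts at a multiple of that length. A part has length $\kappa_l/(\nu_lq_l)$. The intervals therefore consist of whole parts, $\nu_l$ per slot, in the same positions in all slots of a column. Each part is used with probability $\kappa_l=\nu_l/G_l$.

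In all three cases, then, the expected number of draws in a column that use a given part is $\nu_l/G_l$. The assignments of parts are independent between columns of level $0$, and independent of the patches drawn.

\head{Local bounds} Since $g,\wt g\in\G$, the functions $\phi$ and $\psi$ satisfy the H\"older bounds of (H2) with $C$ in place of $B$. On a patch of level $l$, let $I_1$ and $I_2$ denote Lagrange interpolation at $d_1$ and $d_2$ equispaced nodes in the respective variables. The identity $\psi-I_1I_2\psi=(\psi-I_1\psi)+I_1(\psi-I_2\psi)$ shows that $\psi$ is within $C\delta_l$ of a member of $\mathcal P$ on the patch.

Rescale slots to unit length. For $0\le y_0<y_1\le1$, averaging over $[x+y_0,x+y_1]$ acts on $\mathcal P$ as a triangular map with unit diagonal and bounded entries. So $\Pi_l$, $D_R$ and the fit $\wh\pi$ are well defined and uniformly bounded in the supremum norm. As $\Pi_l$ reproduces $\mathcal P$, we get $|\psi-\Pi_l\psi|\le C\delta_l$. The same observation shows that, for $\pi\in\mathcal P$, the vector $\pi_{R,u}$ consists of the whole-slot averages of another member of $\mathcal P$. Hence $D_R\pi_{R,u}=0$ at every level $l\ge1$.

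By Theorem \ref{th2}(ii) and the choice of $m_l$, the measurements of level $l$ have conditional covariance at most $C\delta_l^2\Id$ and biases $O(\eta M_l)$. Moreover,
\begin{equation}\label{eq:bias}
\eta\sum_lM_l\le\eta\sum_lQ_l\le C\eta\eps^{-b}\le C\eps .
\end{equation}
Put $h=\psi-\wh\pi$. Define $\Theta_R=\sup_R|h|$ at level $0$, and $\Theta_R=\delta_l$ at level $l\ge1$. The fit $\wh\pi$ reproduces $\mathcal P$ and is a polynomial on every patch. The preceding facts therefore give, at every level $l$,
\begin{equation}\label{eq:local}
|D_Rh_{R,u}|\le C\Theta_R,\qquad\E\Theta_R^2\le C\delta_l^2 .
\end{equation}

\head{The error of $\Lambda(\wh\psi)$} Fix $T^*$ and $\ell$. Let $\mu(R)$ be the Lebesgue measure of the set of $x\in[0,\ell]$ with $(T^*(t(x)),x)\in R$. At level $l$, $\mu(R)\le1/Q_l$ and $\sum_R\mu(R)\le1$. By \eqref{eq:nu},
\begin{equation}\label{eq:mu}
\frac{P_l}{\nu_l}\sum_R\mu(R)^2\le\frac{\eps^2w_l}{\delta_l^2}\le1 .
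\end{equation}
Both $\chi$ and $\chi'$ are bounded by $C$. In particular, $|\Lambda(F)|\le C\mu(R)\sup|F|$ when $F$ is supported in $R$.

Let $F_1$ be $\Lambda(\wh\psi-\wh\pi)$ with every $\wh y$ replaced by the exact vector $\psi_{R,u}$. Let $F_2$ be the expectation of $F_1$ over the drawn patches, and $F_3$ the expectation of $F_2$ over the assignment of parts, with $\wh\pi$ held fixed in both. Averaging over parts restores whole slots, and the sum over levels telescopes. Thus $F_3=\Lambda(\Pi_{\bar l+1}h)$. We bound four differences.

First, $F_3-\Lambda(h)=\Lambda(\Pi_{\bar l+1}\psi-\psi)=O(\eps)$.

Second, given $\wh\pi$, the variable $F_2$ is a sum of $Q_0$ independent terms, one for each column of level $0$. Each term is bounded by $C\sum\mu(R)\Theta_R$, summed over the patches of all levels inside that column. By \eqref{eq:local}, this bound has $L^2$ norm at most $C\sum_l\delta_l/Q_0\le C\delta_0/Q_0$. Therefore
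$$\E(F_2-F_3)^2\le C\delta_0^2/Q_0\le C\delta_0^{2+b}=C\eps^2.$$

Third, the draws are independent, so \eqref{eq:local} and \eqref{eq:mu} give
$$\E(F_1-F_2)^2\le C\sum_l\frac{P_l}{\nu_l}\sum_R\mu(R)^2\,\E\Theta_R^2\le C\eps^2 .$$

Fourth, $\Lambda(\wh\psi-\wh\pi)-F_1$ is linear in the measurement errors. Each draw has boundedly many cells, with coefficients $O\{\mu(R)P_l/\nu_l\}$. Different levels have conditionally independent errors, even when they share cohorts, because they use different larvae. The centred errors therefore contribute a second moment at most $C\sum_l\delta_l^2(P_l/\nu_l)\sum_R\mu(R)^2\le C\eps^2$. The biases contribute at most $C\eta\sum_lM_lZ_l$ in absolute value, where $Z_l=(P_l/\nu_l)\sum_{\text{draws}}\mu(R)$. The mean of $Z_l$ is at most $1$, and so is its variance by \eqref{eq:mu}. By \eqref{eq:bias}, this contribution is $O(\eps)$ in $L^2$.

Together, these bounds give $\E\{\Lambda(\wh\psi)-\Lambda(\psi)\}^2\le C\eps^2$.

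\head{The error of $\wh H$} By Theorem \ref{th2}(i), the root mean squared error of $\wh\Phi$ at any point is at most $C(\eps+\eta+q_{\bar l}^{-\beta-1})\le C\eps$. Hence $\E\{\wh\Lambda-\Lambda(\phi)\}^2\le C\eps^2$. Since $\wh\ell$ is independent of the laboratory data, we may apply this conditionally with $\ell=\wh\ell$. Theorem \ref{th2}(iii) and $\Gamma'\ge1/B$ give $\E\{\wh H-H(g,T^*,\wh\ell)\}^2\le C\eps^2$. Gronwall's inequality in \eqref{eq:back} shows that $H$ is $C$-Lipschitz in $\ell$, and $\E(\wh\ell-\ell)^2\le\sigma^2/n_{obs}$. This proves the error bound.

\head{The number of larvae} The right-hand side of \eqref{eq:nu} exceeds $1$, because $P_l\ge Q_l$. So $n_l=\nu_lQ_l$ satisfies $n_l\le C\delta_l^{2-a}/(\eps^2w_l)$. Also $\kappa_l\ge cKw_l$ and $G_l^2/M_l\le1/Q_l+\nu_l/\kappa_l+\nu_l^2/\kappa_l^2$. Level $l$ uses at most $Cn_lm_l$ larvae, which is at most
$$
\frac C{\delta_l^2}\Big(n_lQ_l+\frac{n_l^2Q_l}{\kappa_l}+\frac{n_l^3}{\kappa_l^2}\Big)
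\le\frac C{w_l^5}\Big(\frac{\delta_l^{-a-b}}{\eps^2}+\frac{\delta_l^{2-2a-b}}{K\eps^4}+\frac{\delta_l^{4-3a}}{K^2\eps^6}\Big).
$$
Suppose that $2a+b\ne2$. Each term in the last bracket is largest at one end of $\{0,\ldots,\bar l\}$. At distance $j$ from that end it is at most $2^{-6c_wj}$ times its maximum, while $w_l^{-5}\le C2^{5c_wj}$. The sum over $l$ is thus at most $C$ times the sum of the three maxima. Substituting $\delta_{\bar l}\asymp\eps$ and $\delta_0=\eps^{1/(1+b/2)}$ gives \eqref{eq:cost}. If $2a+b=2$, then $w_l=1/(\bar l+1)$ and we lose at most a factor $(\bar l+1)^6$. The additional run costs as much as level $0$, and $\wh\Phi$ needs $O(\eps^{-2-b})$ larvae. \hfill$\square$

\subsection*{Proof of Theorem \ref{th4}}

\head{Approximation by a linear model} Complete each profile by the value $0$ where the experiment leaves it unspecified. For cohort $k$ with profile $T_k$, let $v_k(t)\in\R^{PQ}$ have entries
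$$c_0\delta\int_0^tW\{PT_k(y)-p\}W(Qy-j)\,dy .$$
Define $z_k$ by $L_k(t)=t+\langle v_k(t),\omega\rangle+z_k(t)$. Both $v_k$ and $z_k$ are constant for $t\ge2$. After subtracting $t_i$ from $Y_i$, we may thus assume $t_i\le2$. Since $|L_k(t)-t|\le\delta$ and $|\partial_xg_\omega|\le C\delta Q$, we have $|z_k'|\le C\delta^2Q$.

Over an interval of duration $\Delta$, the increment of $v_k$ has $\ell^1$ norm at most $\delta\Delta$ and entries at most $\delta\min(\Delta,1/Q)$ in absolute value. So its Euclidean norm satisfies
\begin{equation}\label{eq:incr}
|v_k(t+\Delta)-v_k(t)|^2\le\delta^2\Delta\min(\Delta,1/Q).
\end{equation}

Put $\lambda^2=\delta^2/\{J\max(J,Q)\}$. As $\delta Q^2\le C$, the function $z_k$ varies by $O(\lambda)$ over a time $2/J$. For $1\le j\le J$, let
$$\zeta_{kj}=\lambda^{-1}\{z_k(2j/J)-z_k(2(j-1)/J)\},$$
so that $|\zeta|^2\le CKJ$. Let $u_k(t)\in\R^{KJ}$ have entry $\lambda$ at $(k,j)$ for $j\le tJ/2$, and zeros elsewhere. Put $x_k(t)=(v_k(t),u_k(t))$ and $h_0=(\omega,\zeta)$.

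Let $\mathbf x_i$ be the value of $x_k(t)$ at the cohort and age chosen at step $i$, and let $\mu_i$ be the conditional mean of the observation at that step. Then $\mathbf x_i$ is determined before that observation is made, and
\begin{equation}\label{eq:approx}
\mu_i=\langle\mathbf x_i,h_0\rangle+O(\lambda).
\end{equation}
The vector $\zeta$ may depend on all the data; we shall use \eqref{eq:approx} only pathwise. Dividing the observations, $\mu_i$ and $\mathbf x_i$ by $\sigma$ changes only constants, so we take $\sigma=1$. Set
$$\Sigma=\sum_i\mathbf x_i\mathbf x_i^\top,\qquad\mathcal L=\log\det(\Id+32\Sigma).$$

\head{Reduction to $\mathcal L$} Let $\mathbb P_\omega$ be the law of $\D$ under $g_\omega$. Let $\mathbb Q$ be its law when the same experimental rule is used but the means are $\langle\mathbf x_i,h\rangle$, with $h$ drawn from $\mathcal N=\mathcal N(0,32\,\Id)$. Put $\Delta_i(h)=\langle\mathbf x_i,h\rangle-\mu_i$ and
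$$
Z_\pm=\int\exp\Big\{\pm\sum_i\xi_i\Delta_i(h)-\frac12\sum_i\Delta_i(h)^2\Big\}\,\mathcal N(dh).
$$
Under $\mathbb P_\omega$ we have $Z_+=d\mathbb Q/d\mathbb P_\omega$. Also $\E Z_-=1$, because each $\Delta_i(h)$ is predictable, and so $\E\log Z_-\le0$. Mutual information is at most the average divergence of $\mathbb P_\omega$ from any fixed law, whence $\I\le-\E\log Z_+$. The Cauchy--Schwarz inequality gives
$$Z_+Z_-\ge\Big[\int\exp\Big\{-\frac12\sum_i\Delta_i(h)^2\Big\}\,\mathcal N(dh)\Big]^2.$$
Evaluating the Gaussian integral, we obtain
\begin{equation}\label{eq:mix}
\I\le\E\mathcal L+\E\min_h\Big\{\sum_i\Delta_i(h)^2+\frac{|h|^2}{32}\Big\}.
\end{equation}

Let $\mathbf A=32\Sigma(\Id+32\Sigma)^{-1}$, and let $\mathbf A_1$ be its upper left block of order $PQ$. These matrices are functions of $\D$, their eigenvalues lie in $[0,1]$, and $\tr\mathbf A_1\le\tr\mathbf A\le\mathcal L$. By \eqref{eq:approx}, the minimum in \eqref{eq:mix} is at most $CN\lambda^2$ plus
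$$
2\min_h\Big\{(h-h_0)^\top\Sigma(h-h_0)+\frac{|h|^2}{32}\Big\}=\frac{h_0^\top\mathbf Ah_0}{16}\le\frac{\omega^\top\mathbf A_1\omega+|\zeta|^2}8 .
$$

Fix a value of $\mathbf A_1$. Let $\omega'$ be uniform on the cube and $Z$ an independent standard Gaussian vector. Using $\cosh y\le e^{y^2/2}$,
$$
\E e^{\omega'^\top\mathbf A_1\omega'/4}=\E e^{Z^\top\mathbf A_1^{1/2}\omega'/\sqrt2}\le\E e^{Z^\top\mathbf A_1Z/4}=\det(\Id-\mathbf A_1/2)^{-1/2}\le e^{\tr\mathbf A_1/2}.
$$
We now use the Donsker--Varadhan inequality $\E_pF\le\mathrm{KL}(p\|q)+\log\E_qe^F$, with $p$ the posterior law of $\omega$ and $q$ its prior. It gives $\E\,\omega^\top\mathbf A_1\omega\le4\I+2\E\mathcal L$. Substitute this in \eqref{eq:mix} and subtract $\I/2$, which is finite. The result is
\begin{equation}\label{eq:IL}
\I\le C(\E\mathcal L+KJ+N\lambda^2).
\end{equation}

\head{Bounding $\mathcal L$} Let $J'\le J$ be a power of two. The vectors $x_k(2j/J')$, for $k\le K$ and $1\le j\le J'$, span a space of dimension at most $KJ'$. By \eqref{eq:incr} and the definition of $u_k$, every $\mathbf x_i$ is within $C\lambda J/J'$ of this space. The eigenvalues of $\Sigma$ after the largest $KJ'$ therefore sum to at most $CN\lambda^2(J/J')^2$. In the same way, $\tr\Sigma\le CN\lambda^2J^2$.

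Put $\varrho=N\lambda^2/(KJ)$. By concavity, the eigenvalues with ranks in $(KJ',2KJ']$ contribute to $\mathcal L$ at most
$$KJ'\log\{1+C\varrho(J/J')^3\}\le KJ'\{C\varrho+3\log(J/J')\}.$$
The first $K$ eigenvalues satisfy this bound with $J'=1$. Those after rank $KJ$ contribute at most $CN\lambda^2$. Summing over powers of two $J'<J$ gives $\mathcal L\le C(KJ+N\lambda^2)$ for every outcome. With \eqref{eq:IL}, this proves the first inequality.

\head{The second inequality} Since $\int W=0$, an interval $[j/Q,(j+1)/Q]$ contributes nothing to $v_k(t)$ unless its interior contains $t$ or a switch. Each remaining interval contributes at most $(\delta/Q)^2$ to $|v_k(t)|^2$. Redefine $\lambda^2=\delta^2\min(S+1,Q)/Q^2$. Then $|v_k(t)|\le\lambda$ and $|z_k(t)|\le C\delta^2Q\le C\lambda$. So \eqref{eq:approx} holds with $x_k=v_k$ and $h_0=\omega$. The same argument gives \eqref{eq:IL} without the term $KJ$, and now $\mathcal L\le32\tr\Sigma\le CN\lambda^2$. \hfill$\square$

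\subsection*{Proof of Theorem \ref{th5}}

\head{Upper bound in (i)} Since $b\le1/3$ and $a\ge b$,
$$(2-b)(2+a+b)-(1+b)(2+a+3b)=(a-b)(1-2b)+2(1-3b)(1+b)\ge0,$$
with equality only if $\alpha=\beta=3$. Also $2-b>(1+b)(1+b/2)$. Apply these two inequalities to the two terms of \eqref{eq:gamma}. They show that $\eta=\gamma^{2-b}\le C\rho(N,K)^{1+b}$, with an additional factor $\log N$ if $\alpha=\beta=3$.

Take $\eps=C_1\rho(N,K)$, multiplied by $(\log N)^3$ in the excluded cases. If $\eps>1$ or $N$ is bounded, the claim follows from $H\le B$. Otherwise, for $C_1$ large, $\eta\le\eps^{1+b}$, and by Theorem \ref{th3} the second stage uses at most $N/2$ larvae. For $2a+b=2$ we use here that $\bar l\le C\log N$ and $r_1,r_2,r_3\le1/2$. Apply Theorem \ref{th3} conditionally on the pilot, on the event of Theorem \ref{th1}. The complementary event adds $O(1/N)=O(\eps^2)$ to the mean squared error.

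\head{Upper bound in (ii)} Let $\eps=C_1\{N^{-r_1}+(NS)^{-1/(2+a+2b)}\}$, multiplied by $(\log N)^3$ if $\alpha=\beta=3$. Allow the pilot $N$ cohorts. It then has $G=1$ and no switches. The first term of \eqref{eq:gamma} dominates, so $\eta\le\eps^{1+b}$ as before.

Use a single partition, with powers of two $P\asymp\eps^{-a}$ and $Q\asymp\eps^{-b}$, and its operator $\Pi$. Weigh all the cells used by $\Pi$, taking $G=1$, $M$ the largest power of two not exceeding $\min(S,Q)$, and $m=\lceil Q/(M\eps^2)\rceil$. Give each block its own cohorts, which stay at temperature $0$ until the block begins and do not switch after it ends. Each has at most $M\le S$ switches. The number of larvae is $O\{PQ^2/(M\eps^2)\}$. Together with those needed for $\wh\Phi$, this is at most $N/2$ for $C_1$ large.

Let $\wh\psi$ be $\Pi$ applied to the measurements. By Theorem \ref{th2}(ii), their covariance is at most $CQ\eps^2\Id$. So $\Lambda(\wh\psi)$ has variance at most $CQ\eps^2\sum_R\mu(R)^2\le C\eps^2$ and bias $O(\eps+\eta M)=O(\eps)$. The rest of the proof is unchanged.

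\head{Difficult scenes} For $g=1$ we have $H=\ell$. Estimating a Gaussian mean in $[0,1]$ then gives the lower bound $cn_{obs}^{-1/2}$.

For the other terms, use \eqref{eq:family} with $\delta$ below a small constant. Take $\ell=1$, so that the scene lengths carry no information. For $0\le p<P$ and $s\in\{-1,1\}^Q$, define
$$T^*(t)=\frac1P\Big[p+\frac12+\frac14\sum_{j=0}^{Q-1}s_jW\{Q(1-t)-j\}\Big].$$
These profiles are smooth, and have bounded slope because $Q\le P$. Theorem \ref{th2}(iii), with $\wt g=1$ and $\gamma=\delta$, gives
\begin{equation}\label{eq:H}
H=1-\frac{c_1\delta}Q\sum_js_j\omega_{pj}+O(\delta^{2-b}),\qquad c_1=\frac{c_0}4\int W^2 .
\end{equation}
We claim that, for any experiment and estimator, the worst-case root mean squared error is at least
\begin{equation}\label{eq:two}
c\delta\quad\text{if }\I\le P/8,\qquad\qquad c\delta^{1+b/2}\quad\text{if }\I\le PQ/8 .
\end{equation}
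We use Pinsker's inequality $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$, and the fact that the two error probabilities of a test sum to at least $1-\mathrm{TV}$ \citep[Chapter 2]{tsybakov2009}.

Suppose that $\I\le P/8$. The rows $\omega_p$ are independent, so $I(\omega_p;\D)\le1/8$ for some $p$. Consider the two priors on $(g,T^*)$ in which $\omega$ is uniform and $s=\omega_p$ or $s=-\omega_p$. Under each, the law of $(\D,s)$ is within total variation $1/4$ of the product of the law of $\D$ and the uniform law. The two laws are thus within $1/2$ of each other. By \eqref{eq:H}, the corresponding values of $H$ are $1\mp c_1\delta+O(\delta^{2-b})$. This proves the first claim.

Suppose that $\I\le PQ/8$. Then $\sum_jI(\omega_{pj};\D)\le Q/8$ for some $p$. Pinsker's inequality gives $\sum_j\E\{\E(\omega_{pj}\mid\D)^2\}\le Q/4$. Let $s$ be uniform and independent of everything else. Then
$$\E\operatorname{Var}\Big(\sum_js_j\omega_{pj}\,\Big|\,\D,s\Big)=\sum_j\E\operatorname{Var}(\omega_{pj}\mid\D)\ge\frac{3Q}4 .$$
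By \eqref{eq:H}, the error is at least $c\delta Q^{-1/2}-C\delta^{2-b}$. As $2-b>1+b/2$, the second claim follows.

\head{Lower bounds in (i) and (ii)} For $n\in\{P,PQ\}$ and $c$ small enough,
\begin{equation}\label{eq:budget}
N\le c\,\delta^{-2}\Big(nQ+\frac{n^2Q}K+\frac{n^3}{K^2}\Big)\quad\text{implies}\quad\I\le\frac n8 .
\end{equation}
To see this, let $C_2$ be the constant of Theorem \ref{th4}. If $n<16C_2K$, the bracket is $O(nQ)$, and the second inequality of that theorem suffices. Otherwise, let $J$ be the largest power of two not exceeding $n/(16C_2K)$. Then $C_2KJ\le n/16$ and $J\max(J,Q)\ge c(Q+nQ/K+n^2/K^2)$, so the first inequality suffices.

Now combine \eqref{eq:two} and \eqref{eq:budget}. With $n=P$, take $\delta$ to be a small multiple of $N^{-1/(2+a+b)}$ or of $(NK)^{-1/(2+2a+b)}$. With $n=PQ$, take it to be a small multiple of $(NK)^{-1/(2+2a+3b)}$ or of $(NK^2)^{-1/(2+3a+3b)}$. The four resulting bounds give $c\rho(N,K)$, and the first does not depend on $K$.

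With $S\ge0$ switches, the second inequality of Theorem \ref{th4} gives $\I\le P/8$ when $\delta$ is a small multiple of $\{N(S+1)\}^{-1/(2+a+2b)}$. This completes (ii) and gives the second term in (iii).

\head{Proof of (iii)} Put $P=4K$. Under $g=1$, a constant-temperature experiment uses at most $K$ of the bands $(p/P,(p+1)/P)$. So some band $p$ is used with probability at most $1/4$. The rate $1+cP^{-\alpha}W(P\theta-p)$ belongs to $\G$, and its data can be coupled to agree with those from $g=1$ until that band is used. The total variation distance is therefore at most $1/4$. For $T^*\equiv(p+3/4)/P$ and $\ell=1$, the two values of $H$ differ by at least $cK^{-\alpha}$. This gives the first term.

Finally, let $\rho_0=K^{-\alpha}+N^{-1/(2+a+2b)}$. Then $K\ge\rho_0^{-a}$ and $N\ge\rho_0^{-(2+a+2b)}$, so
$$\rho(N,K)\le\rho_0^{\,r_1(2+a+2b)}+\rho_0^{\,r_2(2+2a+2b)}+\rho_0^{\,r_3(2+3a+2b)}.$$
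All three exponents exceed $1$, and $\rho_0\le2$. Hence $\rho(N,K)\le C\rho_0^{1+c}$. Since also $\rho(N,K)\le3N^{-\min_ir_i}$, it follows that $\rho_0\ge cN^c\rho(N,K)$. \hfill$\square$

{\small
\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems}, 24, 2011.

\bibitem[Amendt et~al.(2007)]{amendt2007}
J.~Amendt, C.P. Campobasso, E.~Gaudry, C.~Reiter, H.N. LeBlanc, and M.J.R. Hall. Best practice in forensic entomology---standards and guidelines. \emph{International Journal of Legal Medicine}, 121:90--104, 2007.

\bibitem[Bernaerts et~al.(2000)]{bernaerts2000}
K.~Bernaerts, K.J. Versyck, and J.F. Van Impe. On the design of optimal dynamic experiments for parameter estimation of a Ratkowsky-type growth kinetics at suboptimal temperatures. \emph{International Journal of Food Microbiology}, 54:27--38, 2000.

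\bibitem[Boull\'e et~al.(2026)]{boulle2026}
N.~Boull\'e, D.~Halikias, S.E. Otto, and A.~Townsend. One-shot identification of analytic systems. arXiv:2611.30470, 2026.

\bibitem[Dattner and Klaassen(2015)]{dattner2015}
I.~Dattner and C.A.J. Klaassen. Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. \emph{Electronic Journal of Statistics}, 9:1939--1973, 2015.

\bibitem[Donovan et~al.(2006)]{donovan2006}
S.E. Donovan, M.J.R. Hall, B.D. Turner, and C.B. Moncrieff. Larval growth rates of the blowfly, \emph{Calliphora vicina}, over a range of temperatures. \emph{Medical and Veterinary Entomology}, 20:106--114, 2006.

\bibitem[Heinrich and Sindambiwe(1999)]{heinrich1999}
S.~Heinrich and E.~Sindambiwe. Monte Carlo complexity of parametric integration. \emph{Journal of Complexity}, 15:317--341, 1999.

\bibitem[Hotelling(1944)]{hotelling1944}
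H.~Hotelling. Some improvements in weighing and other experimental techniques. \emph{The Annals of Mathematical Statistics}, 15:297--306, 1944.

\bibitem[Kingsolver et~al.(2015)]{kingsolver2015}
J.G. Kingsolver, J.K. Higgins, and K.E. Augustine. Fluctuating temperatures and ectotherm growth: distinguishing non-linear and time-dependent effects. \emph{Journal of Experimental Biology}, 218:2218--2225, 2015.

\bibitem[Nelson(1980)]{nelson1980}
W.~Nelson. Accelerated life testing: step-stress models and data analyses. \emph{IEEE Transactions on Reliability}, 29:103--108, 1980.

\bibitem[Paul et~al.(2016)]{paul2016}
D.~Paul, J.~Peng, and P.~Burman. Nonparametric estimation of dynamics of monotone trajectories. \emph{The Annals of Statistics}, 44:2401--2432, 2016.

\bibitem[Pigoli et~al.(2017)]{pigoli2017}
D.~Pigoli, J.A.D. Aston, F.~Ferraty, A.~Mazumder, C.~Richards, and M.J.R. Hall. Estimation of temperature-dependent growth profiles for the assessment of time of hatching in forensic entomology. arXiv:1709.00623, 2017.

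\bibitem[R\'egnier et~al.(2022)]{regnier2022}
B.~R\'egnier, J.~Legrand, and F.~Rebaudo. Modeling temperature-dependent development rate in insects and implications of experimental design. \emph{Environmental Entomology}, 51(1), 2022.

\bibitem[Russo and Zou(2016)]{russo2016}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{Proceedings of AISTATS}, 2016.

\bibitem[Sch\"otz(2024)]{schotz2024}
C.~Sch\"otz. Nonparametric estimation of ordinary differential equations: snake and stubble. arXiv:2407.14989, 2024.

\bibitem[Sch\"otz and Siebel(2024)]{schotzsiebel2024}
C.~Sch\"otz and M.~Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993, 2024.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}
}

\end{document}
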